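# Competition in Privacy Menus: Existence, Uniqueness, and Computation of Pure Equilibrium in Symmetric Covered Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ ad-supported sites that compete by designing privacy menus. A menu may contain any lotteries over a finite set of privacy options, each with a hassle cost that all users dislike equally. Users' utilities for the options and their (positive, bounded) values to advertisers may have any joint distribution with a finite mean. We assume that the sites are symmetric, that every user picks a site, and that tastes for the sites are i.i.d., log-concave, and independent of everything else. We prove that this game of multidimensional screening has a symmetric pure equilibrium, and that all such equilibria give the same utilities and revenues. For normal, Gumbel, or logistic tastes, there is no other pure-equilibrium outcome. For finitely many user types, the equilibrium can be computed exactly in polynomial time, given a single parameter $\lambda$ that measures the intensity of competition. Revenue is nonincreasing in $\lambda$. If ad values lie in $[\gamma,1]$, users lose on average at most $\ln(1/\gamma)/\lambda$ relative to having every option for free, and this is asymptotically tight. For linear demands that stay positive, existence extends to unequal sites and an outside option.

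## 1 Introduction

A site that earns its revenue from advertising charges its users nothing, but it still sets terms. It decides which kinds of tracking can be switched off, how completely, and with how much effort. Users who dislike the terms can go elsewhere. Whether this pressure produces good privacy options is a basic question in the economics of privacy.

Feigenbaum, Mitzenmacher, and Zervas [9] proposed treating the effort needed to opt out as the site's strategic variable. For one site and normally distributed utilities, they studied when this cost should be zero. For two sites, they worked out an example with particular demand functions. It has one or two equilibria and can be a prisoners' dilemma. They expected similar outcomes with more sites and noted that other demand functions might give other equilibria.

A general answer should derive demand from users' preferences and let the sites choose the form of their menus. This leads to competition in multidimensional screening mechanisms. Even one designer's problem rarely has a closed-form solution. With rivals, a site's payoff is a sum over types of market share times revenue, and the usual quasi-concavity arguments do not apply to such sums. The classical way around this difficulty is to show that firms sell everything at cost plus a fixed fee [2, 21]. It depends on money, and a site cannot collect the effort that its users waste.

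We show that the game nevertheless makes a definite prediction. Our main model has symmetric sites, a covered market (every user picks a site), a common disutility of hassle, and i.i.d. log-concave tastes for the sites. Privacy preferences need only have a finite mean. They may be correlated across options and with the user's value to advertisers, which lies in $[\gamma,1]$. The results are as follows.

- **Existence and uniqueness.** For any number of sites and options, a symmetric pure equilibrium exists, and its outcome is unique. For normal, Gumbel, or logistic tastes, every pure equilibrium has this outcome (Theorem 1).
- **Computation.** The outcome depends on the number of sites and on the tastes for them only through one number $\lambda$. For an explicit list of types and rational data, it can be found in polynomial time (Theorem 2).
- **The effect of competition.** Every increase in $\lambda$ that changes the outcome lowers revenue (Theorem 3). With two options and a log-concave value for privacy, we find the exact threshold for free privacy (Theorem 4). For every population, we bound users' loss relative to free privacy (Theorem 5).
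- **Unequal sites.** With linear demands that stay positive, a pure equilibrium exists even if sites differ and users may abstain (Theorem 6).

The proofs share one observation. A site can build a new menu from its own and its rivals' by mixing their items and charging extra hassle for the mixtures. This lets it reproduce the gain from any large deviation with an infinitesimal one. It also supplies enough deviations to rule out a second outcome.

## 2 Related Work

Hassle costs as a privacy instrument, and the parameter $\gamma$, come from [9]. Casadesus-Masanell and Hervas-Drane [6] and Huang and Sankar [13] study privacy competition in which each firm chooses one privacy level. Ichihashi, Jeon, and Kim [14] and Paramahamsa [16] design menus for an ad-supported monopolist that can charge money, with one- and two-dimensional types respectively. Hartline and Roughgarden [11] study a single designer whose payments are burnt.

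Our demand system is that of Perloff and Salop [17], in which $1/\lambda$ is the equilibrium markup. When each firm sets one price, log-concavity gives existence (Caplin and Nalebuff [4]) and, for independent tastes, uniqueness (Quint [19]). Theorem 1 is a counterpart for firms that choose entire mechanisms.

Armstrong and Vickers [2] and Rochet and Stole [21] view competing menus through the utilities that they offer, as we do. In symmetric covered markets with transfers and private values, they find an efficient cost-plus-fee equilibrium, in which screening causes no distortion. In our game the incentive constraints generally bind, and there is no explicit candidate to verify.

When those constraints do bind, pure equilibria have been obtained for two types by Bénabou and Tirole [3], and for one-dimensional types and sufficiently differentiated firms by Chade and Swinkels [7]. Ho [12] gives conditions on valuation densities under which a menu game has a unique outcome, implemented by posted prices. The general existence theorem of Carmona and Fajardo [5] for menu games uses mixed strategies. We know of no earlier theorem that gives existence, uniqueness, or efficient computation of pure equilibrium for arbitrary multidimensional type distributions with binding incentive constraints.

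We use Rochet's description of mechanisms by convex utility functions [20] and Fan's minimax inequality [8]. We also use the standard facts that products, marginals, and convolutions preserve log-concavity [18]. The ellipsoid method was applied to monotone variational inequalities by Lüthi [15]. The new step here is to find monotonicity in the game.

## 3 An $n$-site game

There are $n\ge2$ sites and $d$ privacy options. A user's *type* is $\theta=(x,v)\in\mathbb R^d\times[\gamma,1]^d$, where $0<\gamma<1$. Option $k$ gives her utility $x_k$ and gives the site revenue $v_k$. Types are private and follow any distribution with $E\|x\|_\infty<\infty$.

A *mechanism* $M$ measurably assigns to each type a lottery $q(\theta)$ over the options and a hassle cost $c(\theta)\ge0$, such that
$$u(\theta):=q(\theta)\cdot x-c(\theta)\ \ge\ q(\theta')\cdot x-c(\theta')\quad\text{for all }\theta,\theta'.$$
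The revenue from type $\theta$ is $r(\theta)=q(\theta)\cdot v\in[\gamma,1]$. A lottery can be read as a partial option, such as one that blocks tracking in a stated fraction of sessions. We write $u',r'$ for the utility and revenue of $M'$, and so on.

The function $u$ depends only on $x$. It is convex and 1-Lipschitz in $\|\cdot\|_\infty$, and $q(\theta)\in\partial u(x)$. Call $M$ *normalized* if $u(0)=0$, that is, if $\inf c=0$. Subtracting $\inf c$ from all costs normalizes a mechanism, weakly raises $u$, and leaves $r$ unchanged.

Each user also has tastes $\tau_1,\dots,\tau_n$ for the sites. They are independent of $\theta$ and i.i.d., with log-concave density $f$ and distribution function $F$. The sites simultaneously choose mechanisms $M_1,\dots,M_n$. Each user joins the site that maximizes $u_i(\theta)+\tau_i$ and takes the item meant for her type. Site $i$ therefore earns
$$E\big[D_i(u_1,\dots,u_n)\,r_i\big],\qquad D_i(y)=\Pr[y_i+\tau_i>y_j+\tau_j\text{ for all }j\ne i].$$
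An *equilibrium* is a pure Nash equilibrium. Its *outcome* is the list of functions $(u_i,r_i)$, up to null sets. If $x$ has a density, the outcome also determines $q_i=\nabla u_i$ and $c_i$ almost surely.

Let $G(s)=D_1(s,0,\dots,0)$ be the share of a site that offers $s$ more than all its rivals. This is the distribution function of $\max_{j\ge2}\tau_j-\tau_1$, whose density is continuous and log-concave. Hence $G$ and $1-G$ are log-concave. We have $G(0)=1/n$, and we define
$$\lambda=G'(0)/G(0)>0.$$

**Theorem 1.**

1. *The game has a symmetric equilibrium.*
2. *All symmetric equilibria have the same outcome. It depends on $n$ and $f$ only through $\lambda$.*
3. *Suppose that $f>0$ everywhere, and that $n=2$ or $f/F$ is log-concave. Then every equilibrium has this outcome.*

*Remark 1.* Part 3 covers the usual discrete-choice models. For Gumbel tastes, $f/F=e^{-t}$. For logistic tastes, $f/F=1-F$. For standard normal tastes, $(\ln(f/F))''(t)=-\mathrm{Var}(\tau\mid\tau\le t)$.

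*Remark 2.* Uniqueness needs lotteries. Suppose that they are forbidden and that every user has $x=(0,z)$, with $z>0$, and $v=(1,\gamma)$. Then "no privacy" and "free privacy" are both equilibria whenever $G(-z)/G(0)\le\gamma\le G(0)/G(z)$. Log-concavity makes this interval nonempty. These are the two equilibria that appear in [9].

We prove Theorem 1 in Sections 3.1–3.4.

### 3.1 Combining mechanisms

Call $K:\mathbb R^l\to\mathbb R$ a *combiner* if it is convex, $K(0)\le0$, and all its subgradients are probability vectors.

**Lemma 1.** *Let $M_1,\dots,M_l$ be mechanisms, let $\mathbf u=(u_1,\dots,u_l)$, and let $K$ be a combiner. For any measurable choice $a(\theta)\in\partial K(\mathbf u(\theta))$, some mechanism has utility $K(\mathbf u)$ and revenue $\sum_ja_jr_j$.*

*Proof.* Set
$$q=\sum_j a_jq_j,\qquad c=\sum_j a_jc_j+a\cdot\mathbf u-K(\mathbf u).$$
The subgradient inequality gives $a\cdot\mathbf u-K(\mathbf u)\ge-K(0)\ge0$, so $c\ge0$. A truthful user obtains $K(\mathbf u(\theta))$. Since each $M_j$ is a mechanism, a user who reports $\theta'$ obtains at most
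$$K(\mathbf u(\theta'))+a(\theta')\cdot\big(\mathbf u(\theta)-\mathbf u(\theta')\big)\le K(\mathbf u(\theta)).\qquad\square$$

For a bounded function $\omega(\theta)\ge0$, call $M$ *$\omega$-optimal* if it maximizes $E[r+\omega u]$ over all mechanisms.

**Lemma 2.** *Let $M$ be $\omega$-optimal, let $M'$ be any mechanism, and put $s=u'-u$. If $\psi$ is convex, nondecreasing, and Lipschitz, with $\psi(0)=0$ and left derivative $\psi'$, then*
$$E\big[\psi'(s)(r'-r)+\omega\,\psi(s)\big]\le0. \tag{1}$$

*Proof.* For small $\varepsilon>0$, the function $y_1+\varepsilon\psi(y_2-y_1)$ is a combiner. It yields a mechanism with utility $u+\varepsilon\psi(s)$ and revenue $r+\varepsilon\psi'(s)(r'-r)$. Compare this mechanism with $M$. □

### 3.2 Existence

Let $w_i=\partial D_i/\partial y_i$, which is at most $\sup f$. In an equilibrium, site $i$ cannot gain by moving to the mixture $(1-\varepsilon)M_i+\varepsilon M'$. Differentiating at $\varepsilon=0$, by dominated convergence, gives
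$$E\big[D_i\,(r'-r_i)+w_i\,r_i\,(u'-u_i)\big]\le0\quad\text{for all }M'. \tag{2}$$
Here $D_i$ and $w_i$ are evaluated at $(u_1,\dots,u_n)$. If all sites offer the same utility, then $D_i=1/n$ and $w_i=\lambda/n$, and (2) becomes
$$E\big[r'-r+\lambda r\,(u'-u)\big]\le0\quad\text{for all }M'. \tag{3}$$
Call $M$ *stationary* if it satisfies (3), that is, if it is $\omega$-optimal for its own weights $\omega=\lambda r$. Such a mechanism weighs each user's welfare in proportion to the revenue that she generates.

**Lemma 3.** *$(M,\dots,M)$ is an equilibrium if and only if $M$ is stationary.*

*Proof.* We have shown necessity. For sufficiency, let $\psi(s)=\int_0^sG$. By log-concavity, $G'\le\lambda G$ on $[0,\infty)$ and $G'\ge\lambda G$ on $(-\infty,0]$. Thus $G(s)-G(0)\le\lambda\psi(s)$ for every $s$. With $s=u'-u$, the gain from deviating to $M'$ is
$$E\big[G(s)(r'-r)+r\,(G(s)-G(0))\big]\le E\big[\psi'(s)(r'-r)+\lambda r\,\psi(s)\big].$$
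By (1), this is at most zero. □

**Lemma 4.** *A stationary mechanism exists.*

*Proof.* Let $\mathcal M$ be the set of pairs $(u,q)$ that come from normalized mechanisms. Give $u$ the $L^1$ topology and $q$ the weak $L^2$ topology, both with respect to the type distribution. Then $\mathcal M$ is convex and metrizable.

It is also compact. By the Arzelà–Ascoli theorem, any sequence has a subsequence along which the utilities converge locally uniformly to some $u$ and the lotteries converge weakly to some $q$. The utilities are dominated by $\|x\|_\infty$, so they converge in $L^1$. By Mazur's lemma, convex combinations of tails of the subsequence converge almost surely. Hence $q(\theta)\in\partial u(x)$ almost surely. On the exceptional null set, let $q$ be the subgradient of least norm. The function $u$ is nondecreasing and satisfies $u(x+t\mathbf 1)=u(x)+t$, so its subgradients are lotteries. Finally, $c=q\cdot x-u\ge-u(0)=0$. The limit is therefore in $\mathcal M$.

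Let $\varphi(M,M')$ be the left side of (3). It is affine in $M'$ and vanishes when $M'=M$. It is continuous in $M$, because the revenues are uniformly bounded and converge weakly while the utilities converge in $L^1$. Fan's inequality [8] states that, for such a function on a compact convex subset of a Hausdorff topological vector space, some $M$ satisfies $\varphi(M,\cdot)\le0$. Normalizing $M'$ cannot decrease $\varphi$, so (3) holds for all mechanisms. □

This proves part 1 of Theorem 1.

### 3.3 Uniqueness among symmetric equilibria

The next lemma says that, between any two weighted optima, utility and revenue move in opposite directions on average.

**Lemma 5.** *Let $M_1$ be $\omega_1$-optimal, let $M_2$ be $\omega_2$-optimal, and put $s=u_2-u_1$. Then*
$$E[(\omega_2-\omega_1)s]\ge0, \tag{4}$$
$$E[(r_2-r_1)s]\le-\tfrac12E\big[\omega_1(s^+)^2+\omega_2(s^-)^2\big]. \tag{5}$$
*If $s=0$ almost surely, then $r_1=r_2$ almost surely.*

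*Proof.* Adding $E[r_2-r_1+\omega_1s]\le0$ and $E[r_1-r_2-\omega_2s]\le0$ gives (4).

For $t\ge0$, apply (1) to $M_1$ with $\psi(s)=(s-t)^+$:
$$E[(r_2-r_1)\mathbf 1_{s>t}]\le-E[\omega_1(s-t)^+].$$
Integrating over $t\geq 0$ yields $E[(r_2-r_1)s^+]\le-\frac12E[\omega_1(s^+)^2]$. Exchanging the mechanisms yields $E[(r_1-r_2)s^-]\le-\frac12E[\omega_2(s^-)^2]$. The sum is (5).

If $s=0$ almost surely, use the combiner $\max(y_1,y_2)$, breaking ties toward the larger revenue. The result has the same utility and revenue $\max(r_1,r_2)$ almost surely. Optimality gives $E\max(r_1,r_2)\le\min(Er_1,Er_2)$, so $r_1=r_2$. □

If $M_1$ and $M_2$ are stationary, then $\omega_j=\lambda r_j\ge\lambda\gamma$. By (4), the left side of (5) is nonnegative, which forces $s=0$ and hence $r_1=r_2$. Since (3) involves $n$ and $f$ only through $\lambda$, part 2 of Theorem 1 follows.

### 3.4 Excluding asymmetric outcomes

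Assume the hypotheses of part 3. Put $\kappa=f/F$, which is nonincreasing because $F$ is log-concave. With $\Pi(t)=\prod_kF(t-y_k)$ and $j\neq i$, we have
$$D_j=\int\Pi(t)\kappa(t-y_j)\,dt,\qquad w_{ij}:=-\frac{\partial D_i}{\partial y_j}=\int\Pi(t)\kappa(t-y_i)\kappa(t-y_j)\,dt.$$
These are positive and continuous in $y$, with $w_{ij}=w_{ji}$ and $w_i=\sum_{j\ne i}w_{ij}$. Define
$$W(y)=E\max_j(y_j+\tau_j)-E\max_j\tau_j.$$
This function is convex with gradient $(D_1,\dots,D_n)$, so it is a combiner.

We test an equilibrium against two deviations, one built from $W$ and one from $1/D_i$.

**Lemma 6.** *In every equilibrium,*
$$\sum_iE\big[r_iw_i(W-u_i)\big]\le0\quad\text{and}\quad\sum_iE\Big[r_i\Big(\sum_{j\ne i}\frac{w_{ij}}{D_j}-nw_i\Big)\Big]\le0. \tag{6}$$

*Proof.* The combiner $W$ gives a mechanism with revenue $\bar r=\sum_jD_jr_j$. Insert it in (2) and sum over $i$. Since $\sum_iD_i(\bar r-r_i)=0$, the first inequality follows.

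Now fix $i$ and let $\chi=1/D_i$. This function is convex, because $D_i$ is log-concave. To bound its slope, define for $L>0$
$$\chi_L(y)=\min_{t\ge0}\{\chi(y+te_i)+Lt\},$$
and let $\hat y=y+te_i$ attain the minimum. The function $\chi_L$ is convex and is touched from above at $y$ by $\chi(\cdot+te_i)+Lt$. So it is differentiable, with $\nabla\chi_L(y)=\nabla\chi(\hat y)$.

Optimality of $t$ gives $\partial_i\chi(\hat y)\ge-L$. The other partial derivatives are positive, all $n$ of them sum to zero, and $\chi_L(0)\le n$. Hence $y_i+(\chi_L(y)-n)/L$ is a combiner, and (2) gives
$$E\Big[\sum_{j\ne i}r_jD_i\,\partial_j\chi_L+r_i\big(D_i\,\partial_i\chi_L+w_i\chi_L\big)\Big]\le nE[r_iw_i].$$
The coefficient of $r_i$ on the left is nonnegative. Indeed, $\chi_L(y)\ge1/D_i(\hat y)$, so the coefficient is at least
$$\frac{D_i(y)}{D_i(\hat y)}\left(\frac{w_i(y)}{D_i(y)}-\frac{w_i(\hat y)}{D_i(\hat y)}\right),$$
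and $w_i/D_i$ is nonincreasing in $y_i$ by log-concavity.

Drop this term and let $L\to\infty$. For each $y$, we have $\hat y=y$ once $L$ is large. Fatou's lemma gives
$$E\Big[\sum_{j\ne i}r_j\,\frac{w_{ij}}{D_i}\Big]\le nE[r_iw_i].$$
Sum over $i$ and exchange the names $i$ and $j$ on the left. □

A positive combination of the two integrands in (6) has the opposite sign pointwise.

**Lemma 7.** *Let $\alpha=(n-1)^2/(n^2\lambda)$. For all $y$ and $i$,*
$$\alpha\Big(\sum_{j\ne i}\frac{w_{ij}}{w_iD_j}-n\Big)\ge y_i-W(y),$$
*and the inequality is strict unless $D_i(y)=1/n$.*

*Proof.* Both sides are unchanged when a constant is added to all coordinates, so assume $y_i=0$. Define $s$ by $G(s)=D_i(y)$. We claim that
$$\sum_{j\ne i}\frac{w_{ij}}{w_iD_j}\ge\frac{n-1}{1-G(s)}\qquad\text{and}\qquad-W(y)\le\int_0^s(1-G). \tag{7}$$
For $n=2$ both are identities, so we may assume that $\kappa$ is log-concave.

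For the first claim, note that $w_{ij}/D_j$ is the mean of the nonincreasing function $\kappa(t-y_i)$ under the density proportional to $\Pi(t)\kappa(t-y_j)$. If $y_j\ge y_k$, then $\kappa(t-y_j)/\kappa(t-y_k)$ is nondecreasing in $t$, so $w_{ij}/D_j\le w_{ik}/D_k$. Also $D_j\ge D_k$. Chebyshev's sum inequality now gives
$$\Big(\sum_{j\ne i}\frac{w_{ij}}{D_j}\Big)\Big(\sum_{j\ne i}D_j\Big)\ge(n-1)w_i,$$
which is the first claim.

For the second claim, let $Y=\max_{j\ne i}(y_j+\tau_j)$ and $Y'=\max_{j\ne i}\tau_j-s$. Define $b(t)$ by
$$\ln F(t-b(t))=\frac1{n-1}\sum_{j\ne i}\ln F(t-y_j).$$
As a function of $\ln F$, the quantity $\kappa$ has nonincreasing slope $\kappa'/\kappa$ and is therefore concave. Differentiating the last display and applying Jensen's inequality gives
$$\kappa(t-b)\,(1-b')=\frac1{n-1}\sum_{j\ne i}\kappa(t-y_j)\le\kappa(t-b).$$
So $b$ is nondecreasing. The difference $\Lambda(t)=\Pr[Y>t]-\Pr[Y'>t]$ has the sign of $b(t)+s$, and thus can change sign only once, from negative to positive. The choice of $s$ says that $\int\Lambda f=0$. Since $1/\kappa$ is nondecreasing,
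$$E(Y-\tau_i)^+-E(Y'-\tau_i)^+=\int\Lambda F=\int\Lambda f/\kappa\ge0.$$
Hence $W(y)$ is at least its value at the point where all rivals of $i$ offer $-s$. That value is $-s+\int_0^sG$, which proves (7).

Finally, $\alpha\big(\frac{n-1}{1-G(s)}-n\big)$ is convex in $s$, because $1-G$ is log-concave, while $\int_0^s(1-G)$ is strictly concave. Both vanish at $0$ with slope $(n-1)/n$. The former is therefore larger at every $s\ne0$. □

Add $\alpha$ times the second inequality in (6) to the first. Since $r_iw_i>0$, Lemma 7 forces $D_i=1/n$ almost surely for every $i$. If the utilities offered to a type were not all equal, a site offering the largest would have a share above $1/n$. So $u_1=\dots=u_n$ almost surely. By (2), every $M_i$ is then stationary, and Section 3.3 identifies the outcome. Theorem 1 is proved. □

### 3.5 Computation of the equilibrium

Lemma 4 uses a fixed-point argument, but Lemma 5 gives a separation oracle for the fixed point.

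**Theorem 2.** *Suppose that the population is a list of $N$ rational types with positive rational probabilities, and that $\lambda$ is a given rational number. Then a symmetric equilibrium can be computed exactly in time polynomial in the input length.*

*Proof.* Rescale utilities so that $\lambda=1$, and take $\gamma$ to be a rational lower bound on the ad values, of polynomial length. A mechanism on the $N$ types extends to all types, by letting the others choose among the same items. So the mechanisms form an explicit polyhedron, and $\omega$-optimality is a linear program. Let $(u^*,r^*)$ be the stationary outcome.

*Size and recognition.* Stationarity consists of primal feasibility, dual feasibility, and complementary slackness for the program with $\omega=r$. The first two are jointly linear in the mechanism and the dual variables. Fix which member of each complementary pair vanishes at one solution. This gives a nonempty polyhedron of stationary solutions, which contains a point of polynomial bit length. By uniqueness, the numerators and denominators of $u^*$ are at most some $Q=2^{\mathrm{poly}}$.

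To test a candidate utility vector, maximize $Er$ among mechanisms with that utility, and then check (3) with a second linear program. If the candidate is $u^*$, the maximizer is $r^*$-optimal. By Lemma 5 it has revenue $r^*$, so it passes the test.

*Separation.* Given $y\in\mathbb Q^N$, solve the linear program $\max_M E[r-2(y-u)^+]$. Duality provides $\omega\in[0,2]^N$ such that the solution $M$ is $\omega$-optimal, with $\omega=2$ where $u<y$ and $\omega=0$ where $u>y$. Let $g=\omega-r$ and $s=u-u^*$. Then $-1\le g\le2$ and $g\,(y-u)\ge\gamma|y-u|$. Writing $g=(\omega-r^*)-(r-r^*)$ and using (4) and (5), we get
$$E[gs]\ge\tfrac12E\big[\gamma(s^+)^2+\omega(s^-)^2\big].$$
Let $\delta=E[g\,(y-u^*)]$, the sum of the nonnegative terms $E[g\,(y-u)]$ and $E[gs]$. By Cauchy–Schwarz,
$$E|y-u|\le\delta/\gamma,\qquad Es^+\le\sqrt{2\delta/\gamma},\qquad E[\omega s^-]\le2\sqrt\delta.$$
Moreover,
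$$\gamma Es^-\le E[rs^-]=E[gs]-E[gs^+]+E[\omega s^-]\le\delta+Es^++2\sqrt\delta.$$
For $\delta\le1$, these bounds give $E|y-u^*|\le7\sqrt\delta/\gamma^{3/2}$.

Let $\eta=1/(2Q^2)$, and let $p$ be the least probability of a type. If $\|y-u^*\|_\infty\ge\eta$, it follows that $\delta\ge\delta_0:=\gamma^3p^2\eta^2/49$. In that case $g\neq 0$, and the half-space $\{y':E[g\,(y'-y)]\le0\}$ contains the cube of radius $\delta_0/2$ about $u^*$.

*The algorithm.* Run the central-cut ellipsoid method [10] with these cuts, starting from a ball that contains $[-Q-1,Q+1]^N$. As long as no center is within $\eta$ of $u^*$, the ellipsoid contains the cube. By the volume bound, this can last only polynomially many steps. At each step, use continued fractions to round the center to the nearest fractions with denominators at most $Q$, and test the result. A center at distance less than $\eta$ from $u^*$ rounds to $u^*$. □

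## 4 Privacy in equilibrium

Throughout this section, "the equilibrium" means the symmetric outcome of Theorem 1. The parameter $\lambda$ is nondecreasing in $n$ [1]. For standard Gumbel tastes it equals $1-1/n$. For standard normal tastes, integration by parts gives $\lambda=E\max_i\tau_i\sim\sqrt{2\ln n}$.

### 4.1 The prisoners' dilemma in general

The *free mechanism* offers every option at no cost and breaks users' ties toward higher revenue. Its utility is $h(x)=\max_kx_k$, and we denote its revenue by $r^{\rm free}$.

**Theorem 3.**

1. *If the equilibrium outcomes $(u_1,r_1)$ and $(u_2,r_2)$ at $\lambda_1<\lambda_2$ differ, then $Er_2<Er_1$. Users gain on average when weighted by revenue: $E[r_j(u_2-u_1)]>0$ for $j=1,2$.*
2. *There is a threshold $\lambda^*\in[0,\infty]$ such that the free mechanism is the equilibrium exactly when $\lambda\ge\lambda^*$.*

*Proof.* Let $s=u_2-u_1$, which is nonzero with positive probability by Lemma 5. Applying (3) to each mechanism, and (5) in the middle,
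$$\frac{Er_1-Er_2}{\lambda_2}\le E[r_2s]<E[r_1s]\le\frac{Er_1-Er_2}{\lambda_1}.$$
Since $\lambda_1<\lambda_2$, all four terms are positive.

For part 2, the free mechanism is stationary exactly when $E[r'-r^{\rm free}]\le\lambda E[r^{\rm free}(h-u')]$ for all $M'$. Because $u'\le h$, this condition is closed and is preserved as $\lambda$ grows. □

### 4.2 A targeted option and a private option

As in [9], let $x=(U^S,U^P)$ and $v=(1,\gamma)$. Put $z=U^P-U^S$ and $k=1-\gamma$, and suppose that $z$ has a density.

Any mechanism has utility $U^S+\beta(z)$, where $\beta$ is convex, $\beta(0)\le0$, and $\beta'(z)\in[0,1]$ is almost surely the probability of the private option. For $z>0$, we can write $\beta(z)=\beta(0)+\int(z-t)^+d\nu(t)$, where $\nu$ is a measure on $[0,\infty)$ of mass at most 1. For any weights $\omega\ge0$, therefore,
$$E[r+\omega u]\le1+E[\omega U^S]+\int H\,d\nu,\qquad H(t)=E[\omega\,(z-t)^+]-k\Pr[z>t]. \tag{8}$$
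Equality holds if $\beta$ vanishes on $(-\infty,0]$.

**Theorem 4.** *Suppose that $z$ has a log-concave density and $\Pr[z>0]>0$. Let $m=E[z\mid z>0]$ and*
$$\hat r=\min\{1,\max\{\gamma,\,k/(\lambda m)\}\}.$$
*In equilibrium, each site offers the targeted option and a lottery that is private with probability $(1-\hat r)/k$, both at no cost. In particular, full privacy is free if and only if*
$$\gamma\ge\frac1{1+\lambda m}.$$

*Proof.* Let $\omega$ be $\lambda$ times the revenue of this menu, so that $\omega=\lambda\hat r$ when $z>0$. Log-concavity gives $E(z-t)^+\le m\Pr[z>t]$ for $t\ge0$. Hence $H(t)\le(\lambda\hat rm-k)\Pr[z>t]$, with equality at $t=0$.

If $\lambda\hat rm>k$, then $\hat r=\gamma$, and the right side of (8) is maximized by a unit mass at $0$. If $\lambda\hat rm<k$, then $\hat r=1$, and it is maximized by $\nu=0$. If $\lambda\hat rm=k$, it is maximized by any mass at $0$. In each case the stated menu attains the maximum and is stationary. Uniqueness gives the "only if". □

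*Remark 3.* For standard bivariate normal utilities with correlation $\rho<1$, we have $m=2\sqrt{(1-\rho)/\pi}$. With $\rho=0$, standard normal tastes, and two sites, the threshold is $\pi/(\pi+2)\approx0.61$. As $\gamma\to0$, free privacy under these tastes requires $\exp\big((1+o(1))/(2m^2\gamma^2)\big)$ sites. Under standard Gumbel tastes with $\gamma\le1/(1+m)$, no number of sites is enough.

### 4.3 A guarantee for every population

We return to arbitrary $d$. A user's *shortfall* is $\Delta=h-u\ge0$. It is her hassle cost plus her loss from not receiving her favorite option.

**Theorem 5.** *For every population, the equilibrium satisfies $E[e^{\lambda\Delta}]\le1/\gamma$. Consequently,*
$$E\Delta\le\frac{\ln(1/\gamma)}{\lambda}\qquad\text{and}\qquad\Pr[\Delta\ge t]\le\frac{e^{-\lambda t}}{\gamma}.$$
*As $\gamma\to0$, there are two-option populations with $E\Delta\ge(1-o(1))\ln(1/\gamma)/\lambda$.*

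*Proof.* Apply (1) with $\omega=\lambda r$, with $M'$ the free mechanism, and with $\psi'(s)=e^{\lambda\min(s,T)}$. Since $\lambda\psi\ge\psi'-1$, we obtain $E[\psi'(\Delta)\,r^{\rm free}]\le Er\le1$. Let $T\to\infty$ and use $r^{\rm free}\ge\gamma$. The two consequences follow from Jensen's and Markov's inequalities.

For the lower bound, use the setting of Section 4.2. Let $L=\ln(1/\gamma)$ and $T=k(L-\ln L)/\lambda$. Consider the menu in which targeting is free and privacy costs $T$. Its revenue $r(z)$ is $1$ for $z\le T$ and $\gamma$ for $z>T$. Give $z$ the density
$$p(z)\propto\exp\Big(-\frac\lambda k\int_0^zr\Big),\qquad z\ge0.$$
Then $\lambda rp=-kp'$, so $H\equiv0$ in (8) when $\omega=\lambda r$. The menu is therefore stationary. Before normalization, the mass below $T$ is at most $k/\lambda$, and the mass above $T$ is $Lk/\lambda$. Every user above $T$ has shortfall $T$, so $E\Delta\ge TL/(1+L)$. □

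With standard normal tastes and fixed $\gamma$, the average shortfall is thus $O(1/\sqrt{\ln n})$, uniformly over all populations and all numbers of options.

## 5 Unequal sites and an outside option

Symmetry and coverage allowed us to write demand as a function of $u'-u$ alone. For linear demand, existence needs neither.

Let a type now be $(x,v^1,\dots,v^n)$, where $v^i\in[\gamma,1]^d$ lists the ad values at site $i$, and let $r_i=q_i\cdot v^i$. Assume that $\|x\|_\infty\le B$ almost surely. Let option 1 be "no tracking," which gives the same privacy utility $u_0=x_1$ as abstaining. Site $i$ earns $E[D_ir_i]$, where now
$$D_i=\Big(a_i+u_i-\sum_{j\in\{0,\dots,n\}\setminus\{i\}}b_{ij}u_j\Big)^+,\qquad b_{ij}\ge0,\quad\sum_jb_{ij}=1,\quad a_i>2B.$$
The coefficient $b_{i0}$ measures substitution toward abstaining. The condition $a_i>2B$ keeps demand positive whenever the mechanisms are normalized.

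**Theorem 6.** *This game has a pure equilibrium.*

*Proof.* Normalizing a deviation never hurts the deviator, so it suffices to consider normalized ones. Apply Fan's inequality on $\mathcal M^n$, as in Lemma 4, to the function $\sum_iE[D_i(r_i'-r_i)+r_i(u_i'-u_i)]$. This gives a normalized profile at which (2) holds for every $i$, with $w_i=1$.

Fix $i$ and a normalized deviation $M'$ with demand $D'$. The function $A=\sum_jb_{ij}u_j$ is the utility of a mixture of the rivals' mechanisms and the mechanism that gives everyone option 1. Let $r_A\ge0$ be site $i$'s revenue from this mixture. Choose $T\ge(a_i+2B)/(a_i-2B)$ and a small $\varepsilon>0$, and define
$$K(y)=y_1+\varepsilon\max_{0\le t\le T}\Big[t\,(a_i+y_2-y_3)-\frac{1+t^2}2\,(a_i+y_1-y_3)\Big].$$
Each affine piece has gradient $\big(1-\varepsilon\frac{1+t^2}2,\ \varepsilon t,\ \varepsilon\frac{(t-1)^2}2\big)$ and constant term $-\varepsilon a_i(t-1)^2/2$. So $K$ is a combiner.

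At $y=(u_i,u',A)$, the maximum is almost surely attained at $t=D'/D_i$ and equals $D_i(t^2-1)/2$. Inserting the combined mechanism in (2) and dividing by $\varepsilon$ gives
$$E\Big[D'r'-D_ir_i+\frac{(t-1)^2}2D_ir_A\Big]\le0.$$
The last term is nonnegative, so the deviation is not profitable. □

## 6 Conclusion

In the symmetric covered markets of Section 3, letting sites choose arbitrary privacy menus gives a single symmetric outcome, and it can be computed for finite populations. It weighs each user by the revenue that she brings. More intense competition lowers revenue and tightens the bound on users' shortfall. Entry alone, however, may intensify competition very slowly or hardly at all.

Three questions remain open. First, we have not shown that pure equilibria exist when sites differ or users can abstain, except under linear demand, and there we have not shown uniqueness. Second, Lemma 1 relies on all users disliking hassle equally, so heterogeneous hassle costs need a new idea. Third, our uniqueness results concern pure equilibria and do not exclude equilibria in which sites randomize over mechanisms.

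## References

1. S. Anderson, A. de Palma, Y. Nesterov. Oligopolistic competition and the optimal provision of products. *Econometrica* 63, 1995.
2. M. Armstrong, J. Vickers. Competitive price discrimination. *RAND Journal of Economics* 32, 2001.
3. R. Bénabou, J. Tirole. Bonus culture: Competitive pay, screening, and multitasking. *Journal of Political Economy* 124, 2016.
4. A. Caplin, B. Nalebuff. Aggregation and imperfect competition: On the existence of equilibrium. *Econometrica* 59, 1991.
5. G. Carmona, J. Fajardo. Existence of equilibrium in common agency games with adverse selection. *Games and Economic Behavior* 66, 2009.
6. R. Casadesus-Masanell, A. Hervas-Drane. Competing with privacy. *Management Science* 61, 2015.
7. H. Chade, J. Swinkels. Screening in vertical oligopolies. *Econometrica* 89, 2021.
8. K. Fan. A minimax inequality and applications. In *Inequalities III*, Academic Press, 1972.
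9. J. Feigenbaum, M. Mitzenmacher, G. Zervas. An economic analysis of user-privacy options in ad-supported services. arXiv:1208.0383, 2012.
10. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
11. J. Hartline, T. Roughgarden. Optimal mechanism design and money burning. *STOC*, 2008.
12. Y.-T. Ho. Screening under competition. arXiv:2606.22720, 2026.
13. C. Huang, L. Sankar. Market segmentation for privacy differentiated "free" services. arXiv:1611.05380, 2016.
14. S. Ichihashi, D.-S. Jeon, B.-C. Kim. Mechanism design for ad-supported platforms. arXiv:2609.12870, 2026.
15. H.-J. Lüthi. On the solution of variational inequalities by the ellipsoid method. *Mathematics of Operations Research* 10, 1985.
16. K. Paramahamsa. Screening with advertisements. arXiv:2601.22404, 2026.
17. J. Perloff, S. Salop. Equilibrium with product differentiation. *Review of Economic Studies* 52, 1985.
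18. A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34, 1973.
19. D. Quint. Imperfect competition with complements and substitutes. *Journal of Economic Theory* 152, 2014.
20. J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics* 16, 1987.
21. J.-C. Rochet, L. Stole. Nonlinear pricing with random participation. *Review of Economic Studies* 69, 2002.
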